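# Sharp Noise Thresholds for Risk-Sensitive Control and Blow-Up Prevention of a Scalar SDE Actuated Through a Heat Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a scalar Stochastic Differential Equation (SDE) actuated through a heat equation of unit length, on a finite horizon, by adapted controls of finite mean energy. For a linear SDE with diffusion coefficient $CX_t+Du(t,0)$, under a non-degeneracy assumption, we determine when the running quadratic cost of the state can be given a finite exponential moment. This is possible if and only if $|C|\le\sqrt\pi/2$ when $D=0$, and if and only if $|C|\le\sqrt\pi/4$ when $D\neq0$. For a nonlinear SDE with drift $f$ and Lipschitz diffusion coefficient $\sigma$, under non-degeneracy and regular-growth assumptions, we show that blow-up can be prevented almost surely if and only if $\int^\infty f\sigma^{-2}\exp(-\int^x\sigma^{-1})\,dx<\infty$. The impossibility statements cover all adapted controls of finite mean energy. The positive statements are obtained with explicit nonlinear event-triggered controllers.

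## I. Introduction

A noisy process is often actuated through a diffusive medium, as when a chemical reactor is cooled through its wall. Velho, Auriol, Boussaada and Bonalli [1] modeled this situation by a linear SDE with multiplicative noise, driven by the boundary value of a heat equation. With reliable regulation as their aim, they solved a regularized Linear Quadratic (LQ) problem and proved that its spectral approximations converge.

Reliability also depends on rare large excursions, which a quadratic cost barely sees. The classical remedy is an exponential, or risk-sensitive, cost [2]. Gamrani and Auriol [3] extended the setting of [1] to nonlinear dynamics and criteria. For exponential criteria they assume a bounded diffusion coefficient, and they point out that a geometric Brownian motion has no exponential moment. This leaves open whether a controller can remove these heavy tails. A related question arises for superlinear drifts, such as the exponential source term of thermal explosion theory [4]: can the controller exclude blow-up altogether?

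A transport actuator can do neither, since it leaves the SDE uncontrolled for a fixed time. The same delay produces the minimal variance found in [5]. A heat equation has no fixed delay, but acting through it in time $t$ requires an energy exponential in $1/t$. A Brownian excursion of duration $t$ has a probability exponentially small in $1/t$. The two effects have the same order, so the answer depends on the constants.

Under the assumptions of Section II, our contributions are the following.

1. For the system of [1] with a scalar SDE, we find the exact range of noise intensities for which the risk-sensitive running cost can be made finite. A terminal cost is also covered when $D\ne0$. The linear feedback laws of [1] never make this cost finite.
2. For each $\beta\ge1$, we find the exact range for which $\sup_t|X_t|^\beta$ can be given an exponential moment.
3. For nonlinear scalar SDEs, we give a necessary and sufficient integral test for preventing blow-up. It is a controlled counterpart of Feller's test [6].

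To our knowledge these thresholds are new. Several of the tools have precedents. Deterministic output tracking for the heat equation is studied in [7], [8], and [8] bounds its cost from above. Huang and Liu [9] disproved a null controllability conjecture for stochastic heat equations by comparing heat kernel bounds with Brownian increments on shrinking intervals. Our lower bounds rest on a similar competition, expressed through Cameron–Martin shifts. Our controllers combine event-triggered sampling [10], the bookkeeping of pending inputs used for delay systems [11], and the idea from feedback coding that a mean energy constraint allows very large signals on rare events [12].

Section II states the problem and the results. Section III shows that the heat equation acts as an energy-dependent delay. Section IV constructs the controller for the linear system, and Section V proves that its thresholds are optimal. Section VI treats blow-up, and Section VII gives examples.

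## II. Problem Formulation

### A. Notations

We work on the canonical space of a one-dimensional Wiener process $W$, with its augmented filtration $(\mathcal F_t)$. The horizon $T>0$ is fixed, and $\|\cdot\|$ is the norm of $L^2(0,T)$. The set $\mathcal U$ of admissible controls consists of the progressively measurable real processes with $\mathbb E\|U\|^2<\infty$.

The letter $K$ denotes deterministic constants that may change from line to line. They do not depend on the large parameters $L$ and $N$ introduced below. A hat denotes the Laplace transform, and $\mathbb H^2$ is the Hardy space of a right half-plane.

We use the Paley–Wiener theorem and Smirnov's theorem [13]. The latter states that if $F\in\mathbb H^2$, $O$ is a bounded outer function, and $F/O$ is square integrable on the boundary line, then $F/O\in\mathbb H^2$.

We also recall [6] that the exit time $\xi'$ of $W$ from $(-\delta,\delta)$ satisfies
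$$\mathbb P(\xi'\le t)\le2e^{-\delta^2/(2t)},\qquad \mathbb E e^{-h^2\xi'/2}=1/\cosh(h\delta).\tag{1}$$

### B. Control systems

The actuator is that of [1]:
$$u_t=u_{xx}+cu,\qquad u_x(t,0)=0,\qquad u_x(t,1)=U(t).\tag{2}$$
The initial condition $u_0\in H^2(0,1)$ is deterministic, with $u_0'(0)=u_0'(1)=0$. The output $y(t)\triangleq u(t,0)$ drives one of the scalar equations
$$dX_t=(AX_t+By(t))\,dt+(CX_t+Dy(t))\,dW_t,\tag{3}$$
$$dX_t=(f(X_t)+By(t))\,dt+\sigma(X_t)\,dW_t,\tag{4}$$
where $X_0$ is deterministic.

**Assumption 1** (for (3)). We have $C\ne0$, $(B,D)\ne(0,0)$ and $CX_0+Du_0(0)\ne0$.

**Assumption 2** (for (4)).

- We have $B\neq0$. The drift $f$ is locally Lipschitz, and $f(x)\ge-K(1+|x|)$.
- The coefficient $\sigma$ is Lipschitz. For some $x_*<X_0$, it is $C^1$ and bounded below by a positive constant on $[x_*,\infty)$.
- With $\ell(x)\triangleq\int_{X_0}^x dx'/\sigma(x')$, the function $(f/\sigma)e^{-\ell/2}$ is nonnegative and monotone for large $x$.

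Equation (4) has a unique solution up to a blow-up time. Itô's formula for the square of the negative part of $X$ shows that blow-up can only occur towards $+\infty$.

### C. Control problems and main results

For $\theta,Q,r>0$ and $G\ge0$, we consider the risk-sensitive version of the cost of [1]:
$$\mathcal R_\theta(U)\triangleq\frac1\theta\log\mathbb E e^{\theta\mathcal Q}+r\,\mathbb E\|U\|^2,\qquad \mathcal Q\triangleq\int_0^TQX_t^2\,dt+GX_T^2 .$$

**Theorem 1.** *Consider (2)–(3) under Assumption 1.*

*(i) If $D\ne0$, some $U\in\mathcal U$ has $\mathcal R_\theta(U)<\infty$ if and only if $|C|\le\sqrt\pi/4$.*

*(ii) If $D=0$ and $G=0$, some $U\in\mathcal U$ has $\mathcal R_\theta(U)<\infty$ if and only if $|C|\le\sqrt\pi/2$.*

*(iii) In all cases, $\mathcal R_\theta(U)=\infty$ whenever $\|U\|$ has finite moments of every order.*

The thresholds do not depend on $A$, $B$, $c$, $T$, $\theta$, or the size of a nonzero $D$. Item (iii) applies to the feedback laws of [1], for which $U$ is a component of the solution of a linear stochastic evolution equation with bounded feedback and noise operators. It also shows that placing the energy inside the exponential would always give an infinite cost.

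From now on we set
$$\mu\triangleq\frac2\pi,\qquad\alpha\triangleq\sqrt{2\mu}\,|C|=\frac{2|C|}{\sqrt\pi},\qquad\rho\triangleq\max(\alpha,\alpha^2).$$

**Theorem 2.** *Consider (2)–(3) under Assumption 1, and let $\theta,\beta>0$. A control $U\in\mathcal U$ with*
$$\mathbb E\exp\Big(\theta\sup_{t\le T}|X_t|^\beta\Big)<\infty$$
*exists if $\beta\rho\le1$, and does not exist if $\beta\alpha>1$. In particular, for $\beta\ge1$ it exists if and only if $\beta|C|\le\sqrt\pi/2$.*

**Theorem 3.** *Consider (2) and (4) under Assumption 2. There exists $U\in\mathcal U$ for which $X$ almost surely does not blow up on $[0,T]$ if and only if*
$$\int_{X_0}^\infty\frac{f(x)}{\sigma(x)^2}\,e^{-\ell(x)}\,dx<\infty.\tag{5}$$

## III. Recasting the Heat Equation as an Energy-Dependent Delay

### A. Change of variable

We have $y=y_0+\Gamma*U$, where $y_0\in H^1(0,T)$ is the free response and
$$\Gamma(t)=\frac{2e^{ct}}{\sqrt{\pi t}}\sum_{n\ge0}e^{-(2n+1)^2/(4t)},\qquad\hat\Gamma(s)=\frac1{\sqrt{s-c}\,\sinh\sqrt{s-c}}.$$
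In particular,
$$K^{-1}t^{-1/2}e^{-1/(4t)}\le\Gamma(t)\le Kt^{-1/2}e^{-1/(4t)},\qquad0<t\le T.\tag{6}$$

For (3), we take the diffusion coefficient $Z\triangleq CX+Dy$ as the new state. It satisfies
$$dZ_t=(AZ_t+w(t))\,dt+CZ_t\,dW_t,\qquad w\triangleq Dy'+(CB-AD)y.\tag{7}$$
With $\mathcal E_{s,t}\triangleq\exp\big((A-C^2/2)(t-s)+C(W_t-W_s)\big)$, we have the pathwise formula
$$Z_t=\mathcal E_{s,t}Z_s+\int_s^t\mathcal E_{s',t}\,w(s')\,ds'.\tag{8}$$
Put $Y(t)\triangleq\int_0^tw$. Integrating the definition of $w$ and applying Gronwall's lemma gives
$$|CX_t-Z_t|=|Dy(t)|\le K\Big(1+\sup_{s\le t}|Y(s)|\Big).\tag{9}$$

We write $w=w_0+\mathcal HU$. Here $w_0\in L^2(0,T)$ is deterministic, and $\mathcal H$ is the convolution with transfer function $H(s)=(Ds+CB-AD)\hat\Gamma(s)$. By Assumption 1 the polynomial factor is not zero. Hence, for some $s_0\ge1$,
$$K^{-1}|s|^{-1/2}e^{-\operatorname{Re}\sqrt s}\le|H(s)|\le K|s|^{1/2}e^{-\operatorname{Re}\sqrt s},\qquad\operatorname{Re}s\ge s_0.\tag{10}$$

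### B. An outer function

As in Wiener–Hopf factorization, we introduce an outer function with prescribed modulus. Let $a(\omega)\triangleq\frac12(\sqrt{2|\omega|}-1)_+$. For $\operatorname{Re}z>0$ and $L\ge1$, set
$$\Psi(z)\triangleq\frac1\pi\int_{\mathbb R}\frac{z\,a(\omega)}{z^2+\omega^2}\,d\omega,\qquad O_L(z)\triangleq e^{-L\Psi(z/L^2)}.$$
The function $\operatorname{Re}\Psi$ is the Poisson integral of $a$, and $\operatorname{Re}\sqrt z$ is that of $\sqrt{|\omega|/2}$. Thus $O_L$ is outer, $|O_L|\le1$, and
$$|O_L(i\omega)|=\min\big(1,e^{L/2-\sqrt{|\omega|/2}}\big),\qquad|O_L(z)|\le e^{L/2-\operatorname{Re}\sqrt z}.\tag{11}$$

The function $\Psi$ extends to an odd analytic function on $|z|<1/2$, with
$$\Psi'(0)=\frac1\pi\int_{1/2}^\infty\frac{\sqrt{2\omega}-1}{\omega^2}\,d\omega=\mu.$$
Consequently,
$$|O_L(i\omega)-e^{-i\omega\mu/L}|\le K|\omega|^3L^{-5}.\tag{12}$$
For $|\omega|\le L^2/4$ this is Taylor's formula. For the other $\omega$ it holds because the left side is at most $2$.

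Finally, for $\zeta>0$,
$$\operatorname{Re}\Psi(\zeta+i\omega)\ge\max\big(\Psi(\zeta),\,a(\omega)/2\big).\tag{13}$$
For the first bound, write $a$ as a superposition of indicators of the sets $\{|\omega|>R\}$, and note that the Poisson mass of $[-R,R]$ is largest when the kernel is centered. For the second, half of the Poisson mass lies on the side of $\omega$ away from the origin.

### C. The effective delay

The next two lemmas show that an energy $e^L$ corresponds to a delay $\mu/L$.

**Lemma 4.** *Let $L\ge1$, and let $\phi\in C_c^\infty(\mathbb R)$ be supported in $[\mu/L,\infty)$. Put $|\phi|_3\triangleq\sum_{n\le3}\|\phi^{(n)}\|_{L^2(\mathbb R)}$. There is $v\in L^2(0,T)$, depending measurably on $(L,\phi)$, such that*
$$\|v\|\le Ke^{L/2}|\phi|_3,\qquad\|\mathcal Hv-\phi\|_{L^1(0,T)}\le KL^{-5}|\phi|_3.$$

*Proof.* For $\operatorname{Re}s>s_0$, define
$$\hat v(s)\triangleq O_L(s-s_0)\,e^{(s-s_0)\mu/L}\,\hat\phi(s)/H(s).$$
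By the support condition, $se^{(s-s_0)\mu/L}\hat\phi(s)$ belongs to $\mathbb H^2$, with norm at most $K|\phi|_3$. By (10) and (11), $|O_L(s-s_0)/H(s)|\le Ke^{L/2}|s|$. The Paley–Wiener theorem gives a causal function $v$, real by symmetry, that satisfies the first bound.

On the line $s=s_0+i\omega$, (12) gives $|H\hat v-\hat\phi|\le KL^{-5}|\omega|^3|\hat\phi|$. Plancherel's theorem gives the second bound. ∎

**Lemma 5.** *Let $T'>0$ and $0<m<\mu$. There is $\kappa>0$ such that the following holds for all large $L$. If $\|v\|^2_{L^2(0,T')}\le e^L$, and $Y_v\triangleq\int_0^\cdot\mathcal Hv$ satisfies $\|Y_v\|_{L^2(0,T')}\le e^{\sqrt L}$, then*
$$\|\mathcal Hv\|_{L^2(0,m/L)}\le e^{-\kappa L}.$$

*Proof.* Extend $v$ by zero after $T'$. By (10),
$$|\hat Y_v(s)|\le Ke^{-\sqrt{|\operatorname{Im}s|/2}}\,|\hat v(s)|,\qquad\operatorname{Re}s\ge s_0.$$
Hence $\|e^{-s_0t}Y_v\|_{L^2(\mathbb R_+)}\le Ke^{L/2}$. Put $s_1\triangleq s_0+L/T'$. Splitting the time axis at $T'$ gives $\|e^{-s_1t}Y_v\|_{L^2(\mathbb R_+)}\le Ke^{\sqrt L}$.

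By (11),
$$\frac{|\hat Y_v(s_1+i\omega)|}{|O_L(i\omega)|}\le|\hat Y_v(s_1+i\omega)|+Ke^{-L/2}|\hat v(s_1+i\omega)|.$$
Smirnov's theorem therefore gives $\hat Y_v(s_1+z)=O_L(z)F(z)$, with $\|F\|_{\mathbb H^2}\le Ke^{\sqrt L}$.

Since $\Psi'(0)>m$, we can fix $\zeta>0$ with $\Psi(\zeta)>m\zeta$. On the line $\operatorname{Re}z=\zeta L^2$, (13) gives $|s_1+z|\,|O_L(z)|\le KL^2e^{-L\Psi(\zeta)}$. By Plancherel's theorem,
$$\big\|e^{-(s_1+\zeta L^2)t}\,\mathcal Hv\big\|_{L^2(\mathbb R_+)}\le KL^2e^{\sqrt L-L\Psi(\zeta)}.$$
For $t\le m/L$ the weight is at least $K^{-1}e^{-m\zeta L}$. Any positive $\kappa<\Psi(\zeta)-m\zeta$ works. ∎

## IV. Control Strategy

### A. An event-triggered energy level

We first construct a nondecreasing process $J$ that rises when $W$ moves unusually fast. It is calibrated so that an energy slightly larger than $e^J$ has finite mean.

Fix $\nu>0$ and a large number $N$. Starting from $\tau_0=0$ and $J_0=N$, define
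$$\eta_k\triangleq J_k^{-1/30},\qquad\delta_k\triangleq\eta_k^2,$$
$$\xi_k\triangleq\min\Big(\frac\mu{J_k},\ \inf\{t>0:|W_{\tau_k+t}-W_{\tau_k}|=\delta_k\}\Big),$$
$$\lambda_k\triangleq\frac{2}{\nu(1+\eta_k)^5}\Big((1+\eta_k)\delta_k-\frac{J_k\xi_k}\nu\Big)_+,$$
$$\tau_{k+1}\triangleq\tau_k+\xi_k,\qquad J_{k+1}\triangleq J_ke^{\lambda_k}.$$
We call $[\tau_k,\tau_{k+1}]$ step $k$, and we set $J(t)\triangleq J_k$ on $[\tau_k,\tau_{k+1})$. Let $\bar n$ be the first index with $\tau_{\bar n}>T$. Put $\bar J\triangleq J_{\bar n}$ and $\Theta(x)\triangleq x+x^{29/30}$.

**Proposition 6.** *For all large $N$, the following hold.*

*(a) Almost surely $\tau_k\to\infty$, and $\mathbb Ee^{\Theta(\bar J)}<\infty$.*

*(b) There are $r_k\ge0$ with $\sum_kr_k\le1$ such that*
$$(1+\eta_k)\delta_k\le\frac\nu2\lambda_k+\frac{J_k\xi_k}\nu+r_k.\tag{14}$$

*(c) For $s\le t$, let $\Delta(s,t)$ be the sum of $\delta_k$ over the steps contained in $[s,t]$. Then*
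$$|W_t-W_s|-1\le\Delta(s,t)\le1+\frac\nu2\log\frac{J(t)}N+\frac1\nu\int_s^tJ.\tag{15}$$

*Proof.* (a) We condition on $\mathcal F_{\tau_k}$ and drop the index $k$. Put
$$h\triangleq\frac{2J}{\nu(1+\eta)},\qquad\Sigma\triangleq\Big(h\delta-\frac{h^2\xi}2\Big)_+=(1+\eta)^3J\lambda.$$
Since $\lambda\le K\eta^2$, for large $N$ we have
$$\Theta(Je^\lambda)-\Theta(J)\le(1+\eta)^2J\lambda=\frac{\Sigma}{1+\eta}.$$

On $\{\Sigma>0\}$ we have $\xi<2\delta/h<\mu/J$, so $\xi$ is the exit time. By (1), $\mathbb E[e^\Sigma;\Sigma>0]\le2$ and $\mathbb P(\Sigma>0)\le2e^{-h\delta/4}$. Hölder's inequality gives
$$\mathbb E\big[e^{\Sigma/(1+\eta)};\Sigma>0\big]\le2e^{-J^{9/10}/K}.$$
By (1) again, $\mathbb Ee^{-\xi}\le e^{-\mu/J}+2e^{-\delta^2J/(2\mu)}$. The sum of these two bounds is at most $1$ for large $N$. Hence $\exp(\Theta(J_k)-\tau_k)$ is a nonnegative supermartingale, and it is almost surely bounded in $k$.

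If $(\tau_k)$ were bounded, then $(J_k)$ would be bounded as well. Both $\delta_k$ and $\mu/J_k$ would then be bounded below, which contradicts the continuity of $W$. Finally, optional stopping gives $\mathbb Ee^{\Theta(\bar J)}\le e^{\Theta(N)+T+1}$.

(b) Take $r_k=\frac\nu2\big((1+\eta_k)^5-1\big)\lambda_k$. Then $r_k\le K\eta_k\lambda_k\le K(\eta_k-\eta_{k+1})$, so $\sum_kr_k\le KN^{-1/30}$.

(c) The upper bound follows by summing (14). For the lower bound, the two incomplete steps contribute at most $3\delta_0\le1$ to $|W_t-W_s|$. ∎

### B. Definition of the controller

For the linear system we choose $\nu=\rho/|C|$. Put $q\triangleq\min(1,\alpha)$ and $\epsilon_k\triangleq J_k\xi_k/\mu\le1$. Since $\rho q=\alpha^2=2\mu C^2$, inequality (14) becomes
$$|C|(1+\eta_k)\delta_k\le\frac\rho2\lambda_k+\frac q2\epsilon_k+|C|r_k.\tag{16}$$

At time $\tau_k$, the controller orders the removal of the disturbance $m_k$ accumulated during the previous step. This order, and every unfinished earlier order, must be completed by the deadline $d_k\triangleq\tau_k+\mu/J_k$.

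Let $L_k\triangleq(1+\delta_k)J_k$. Let $\chi_k$ be a rescaled copy of a fixed smooth nonincreasing function, equal to $1$ before $\tau_k+\mu/L_k$ and to $0$ after $d_k$. Starting from $m_0=Z_0$ and $\Pi_{-1}=0$, define for $k<\bar n$
$$\Pi_k\triangleq\chi_k\,(\Pi_{k-1}+m_k)=\sum_{i\le k}m_i\prod_{j=i}^k\chi_j,\qquad\phi_k\triangleq(\Pi_k-\Pi_{k-1})'.$$
Thus $\Pi_k(t)$ is the amount that remains to be removed at time $t$ according to the plan made at $\tau_k$.

The function $\phi_k$ is supported in $[\tau_k+\mu/L_k,\tau_k+1]$. Let $v_k$ be the control given by Lemma 4 for $(L_k,\phi_k)$, with time origin $\tau_k$. We set
$$U\triangleq\sum_{k<\bar n}v_k,\qquad E_k\triangleq\mathcal Hv_k-\phi_k,\qquad E\triangleq w_0+\sum_{k<\bar n}E_k.$$
During step $k$ we have $w=\Pi_k'+E$, and the terms of index larger than $k$ vanish. To complete the last step, we set $w_0=E_k=0$ after $T$ and continue (7) with this expression for $w$.

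The recursion is closed by
$$m_{k+1}\triangleq Z_{\tau_{k+1}}-\Pi_k(\tau_{k+1}),$$
which ensures that $Z_{\tau_k}=\Pi_k(\tau_k)$ at each step. Each $v_k$ is $\mathcal F_{\tau_k}$-measurable and vanishes before $\tau_k$, so $U$ is progressively measurable.

### C. Closed-loop estimates

The difficulty is that the noise keeps amplifying a disturbance until it is removed. We handle this by weighting each order according to the time left before its deadline.

**Proposition 7.** *For all large $N$, we have $U\in\mathcal U$ and, almost surely,*
$$\sup_{t\le T}|X_t|\le K(\bar J/N)^\rho.\tag{17}$$
*If $\alpha\le1$, then also*
$$\int_0^TZ_t^2\,dt\le K\bar J/N^2.\tag{18}$$

*Proof.* For $i\le k$, define the normalized remaining time
$$z_{i,k}\triangleq\frac{J_k}\mu\Big(\min_{i\le j\le k}d_j-\tau_k\Big).$$
It satisfies
$$z_{k,k}=1,\qquad z_{i,k+1}=\min\big(1,\,e^{\lambda_k}(z_{i,k}-\epsilon_k)\big).\tag{19}$$
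We call order $i$ *open* at step $k$ if $z_{i,k}>0$, and *closed* otherwise. A closed order stays closed and does not contribute to $\Pi_k$ or $\phi_k$ on $[\tau_k,\infty)$. Put
$$P_k\triangleq\sum_{i\text{ open}}|m_i|,\qquad R_k\triangleq\int_{\tau_k}^{\tau_{k+1}}|E|,\qquad\Lambda_k\triangleq\int_{\tau_k}^\infty\Big(|w_0|+\sum_{j<k}|E_j|\Big).$$

*Step 1: actuation errors.* Suppose that $i$ is open at step $k$. Then $\tau_k-\tau_i\le1$, and $J(s)\le\min(J_k,\mu/(\tau_k-s))$ on $[\tau_i,\tau_k)$. By (15), $(k-i)\delta_k\le K\log J_k$. So each product contributing to $\phi_k$ has at most $K\eta_k^{-3}$ factors.

For $j\le k$ and $n\le4$, we have $|\chi_j^{(n)}|\le K(J_k\eta_k^{-2})^n$. Leibniz's rule then gives $|\phi_k|_3\le KJ_k^4\eta_k^{-20}P_k$. Since $J_k^{-1}=\eta_k^{30}$, Lemma 4 yields
$$\|v_k\|\le KJ_k^5e^{L_k/2}P_k,\qquad\Lambda_{k+1}+R_k\le\Lambda_k+K\eta_k^{10}P_k.\tag{20}$$

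*Step 2: the new disturbance.* Let $t$ belong to step $k$. By (8) and $Z_{\tau_k}=\Pi_k(\tau_k)$,
$$Z_t-\Pi_k(t)=(\mathcal E_{\tau_k,t}-1)\Pi_k(t)+\int_{\tau_k}^t\mathcal E_{s,t}(1-\mathcal E_{\tau_k,s})\Pi_k'(s)\,ds+\int_{\tau_k}^t\mathcal E_{s,t}E(s)\,ds.$$
Since $\xi_k\le\delta_k^2$, we have $|\mathcal E_{\tau_k,s}-1|\le|C|\delta_k+K\delta_k^2$ and $\mathcal E_{s,t}\le1+K\delta_k$. Each product of cutoffs is nonincreasing with values in $[0,1]$, so
$$|\Pi_k(t)|+\int_{\tau_k}^t|\Pi_k'|\le P_k.$$
For large $N$ it follows that
$$|Z_t-\Pi_k(t)|\le|C|(1+\eta_k/2)\,\delta_kP_k+2R_k.\tag{21}$$
In particular, the right side bounds $|m_{k+1}|$.

*Step 3: a Lyapunov functional.* Let $\psi(z)\triangleq1-\frac q2(1-z)$ for $0<z\le1$, and $\psi(z)\triangleq\frac14$ for $z\le0$. Because $q\le1$, we have $\psi(z)\ge(1+z)/2$ on $(0,1]$. We claim that every open order satisfies
$$\psi(z_{i,k+1})+|C|(1+\eta_k)\delta_k\le e^{\rho\lambda_k}\psi(z_{i,k})+|C|r_k.\tag{22}$$

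If $z_{i,k}\le\epsilon_k$, the left side is at most $1/2$ for large $N$, and the claim holds. Otherwise, set
$$z(x)\triangleq\min\big(1,e^x(z_{i,k}-\epsilon_k)\big),\qquad F(x)\triangleq\psi(z(x))+\frac\rho2x+\frac q2\epsilon_k.$$
Then $F(0)=\psi(z_{i,k})$. Since $q\le\rho$, for almost every $x\ge0$,
$$F'(x)\le\frac q2z(x)+\frac\rho2\le\rho\,\psi(z(x))\le\rho F(x).$$
Hence $F(\lambda_k)\le e^{\rho\lambda_k}F(0)$, and (16) gives (22).

Now define
$$V_k\triangleq\sum_{i\le k}|m_i|\,\psi(z_{i,k})+\sum_{j<k}R_j+3\Lambda_k.$$
We multiply (22) by $|m_i|$, sum over the open orders, and use (20) and (21). This gives
$$V_{k+1}\le e^{\rho\lambda_k}V_k+\Big(|C|r_k-\frac{|C|}2\eta_k^3+K\eta_k^{10}\Big)P_k\le e^{\rho\lambda_k}(1+2|C|r_k)V_k,$$
where the last step uses $P_k\le2V_k$ and $N$ large. The value $V_0=|Z_0|+3\|w_0\|_{L^1}$ does not depend on $N$. Therefore
$$V_k\le K(J_k/N)^\rho,\qquad k\le\bar n.\tag{23}$$

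*Step 4: the state and the energy.* During step $k$, (20), (21) and (23) give
$$|Z_t|\le2(P_k+R_k)\le K(J_k/N)^\rho.\tag{24}$$
Moreover, $Y(t)=\int_0^tE+\Pi_k(t)-\sum_{i\le k}m_i$, so $|Y(t)|\le K(\bar J/N)^\rho$. Then (9) gives (17).

By (15), $\bar n\le K\bar J^2$. With (20) and (23) we obtain
$$\|U\|^2\le K\bar J^{14+2\rho}\exp\big(\bar J+\bar J^{28/30}\big)\le Ke^{\Theta(\bar J)}.$$
So $U\in\mathcal U$ by Proposition 6(a).

*Step 5: the running cost.* Let $\alpha\le1$. Then (23) and (24) hold with $\rho$ replaced by $1$.

If order $i$ is open at steps $k$ and $k+1$, then (19) gives $\epsilon_k\le z_{i,k}-z_{i,k+1}+\lambda_k$. Summing over the steps at which $i$ is open, and using $\epsilon_k\le1$ for the last one, we get $\sum\epsilon_k\le2+\sum\lambda_k$. Since $\sum_{k<\bar n}\lambda_kJ_k\le\bar J$, it follows that
$$\sum_{k<\bar n}\epsilon_kP_k\le2\sum_{i<\bar n}|m_i|+\sum_{k<\bar n}\lambda_kP_k\le K\bar J/N.$$
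Finally, $\xi_k=\mu\epsilon_k/J_k$, and the two bounds in (24) give
$$\int_0^TZ_t^2\,dt\le\frac KN\sum_{k<\bar n}\epsilon_k(P_k+R_k)\le K\bar J/N^2.\qquad∎$$

## V. Optimality Results

### A. Excursions that no controller can prevent

We let the noise accelerate towards a time $t_*$. The acceleration is chosen so that the energy available to the controller always corresponds to a delay longer than the remaining time.

**Proposition 8.** *Under Assumption 1, let $U\in\mathcal U$ satisfy $\mathbb E\|U\|^{2p}<\infty$ for some $p\ge1$. Suppose that, for some $T_1\in(0,T]$ and $b>0$,*
$$\mathbb P\Big(\int_0^{T_1}Z_t^2\,dt>x^b\Big)\le Ke^{-x}\quad\text{for all large }x.\tag{25}$$
*Let $0<\alpha'<\sqrt p\,\alpha$. Then there are arbitrarily large $x$ such that, with probability at least $e^{-2px}$, we have $|X_t|\ge x^{\alpha'}$ on a subinterval of $[0,T_1]$ of length $1/(2x)$.*

*Proof.* Choose $m\in(1/2,\mu)$ with $|C|\sqrt{2pm}>\alpha'$. Choose $\iota\in(0,1)$ with $m'\triangleq(1+\iota)^3m<\mu$. For large $N$ and $j\ge0$, put
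$$N_j\triangleq(1+\iota)^jN,\qquad L_j\triangleq(1+\iota)^2N_j,\qquad t_*\triangleq\frac mN,\qquad t_j\triangleq t_*-\frac m{N_j},$$
$$h_j(t)\triangleq\operatorname{sign}(C)\sqrt{2pm}\,\log\frac{t_*}{t_*-\min(t,t_j)}.$$

The action of $h_j$ is $I_j=\frac12\int\dot h_j^2=p(N_j-N)$. Under the law of $W+h_j$, the logarithm of the Cameron–Martin density is Gaussian with mean $I_j$ and variance $2I_j$. Hence every event $\mathcal B$ satisfies
$$\mathbb P(W+h_j\in\mathcal B)\le e^{(1+\iota)pN_j}\,\mathbb P(\mathcal B)+e^{-\iota^2N_j/4}.\tag{26}$$
We regard $U$ as a nonanticipative functional of $W$. A superscript $j$ denotes evaluation at $W+h_j$.

By (7), $Y(t)=Z_t-Z_0-A\int_0^tZ\,ds-C\int_0^tZ\,dW$. Assumption (25) and the exponential martingale inequality give
$$\mathbb P\big(\|Y\|_{L^2(0,T_1)}>x^{b+1}\big)\le Ke^{-x}$$
for large $x$. Together with Markov's inequality, this shows that
$$\mathcal B_j\triangleq\{4\|U\|^2>e^{L_j}\}\cup\big\{\|Y\|_{L^2(0,T_1)}>(pL_j)^{b+1}\big\}$$
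has probability at most $Ke^{-pL_j}$. By (26), $\sum_{j\ge0}\mathbb P(W+h_j\in\mathcal B_j)\to0$ as $N\to\infty$.

Suppose that $W+h_j\notin\mathcal B_j$ for every $j$. For $j\ge1$, the difference $U^j-U^{j-1}$ vanishes before $t_{j-1}$ and has energy at most $e^{L_j}$. For large $N$, we also have $\|Y^j-Y^{j-1}\|_{L^2(0,T_1)}\le e^{\sqrt{L_j}}$ and $t_*\le T_1/2$. Since $t_*-t_{j-1}=m'/L_j$, Lemma 5 applies with time origin $t_{j-1}$ and $T'=T_1/2$. It gives
$$\|w^j-w^{j-1}\|_{L^2(0,t_*)}\le e^{-\kappa L_j}.$$

The sum of these bounds tends to zero as $N\to\infty$, and so does $\int_0^{t_*}|w|$, almost surely. We can therefore fix $N$ such that, with probability at least $1/2$,
$$\sup_j\int_0^{t_*}|w^j|\le\frac{|Z_0|}4\qquad\text{and}\qquad\frac12\le\mathcal E_{0,t}\le2\ \text{ on }[0,t_*].$$
By (8),
$$Z^j_t=\mathcal E_{0,t}\,e^{Ch_j(t)}\Big(Z_0+\int_0^t\mathcal E_{0,s}^{-1}e^{-Ch_j(s)}w^j(s)\,ds\Big).$$
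Since $Ch_j\ge0$, on the above event we obtain
$$|Z^j_t|\ge\frac{|Z_0|}4\Big(\frac{N_j}N\Big)^{|C|\sqrt{2pm}},\qquad t\in[t_j,t_*].$$
By (9), $|X_t^j|\ge N_j^{\alpha'}$ on this interval for all large $j$. Applying (26) to the event $\{|X|\ge N_j^{\alpha'}\text{ on }[t_j,t_*]\}$ shows that its probability is at least $\frac14e^{-(1+\iota)pN_j}$. We take $x=N_j$. ∎

**Lemma 9.** *If $\mathbb E\exp(\theta\sup_{t\le T_1}|X_t|^\beta)<\infty$ for some $\theta,\beta>0$, then (25) holds for some $b$. If $D\ne0$ and $\mathcal R_\theta(U)<\infty$, then $\mathbb E\exp(\theta'\sup_{t\le T/2}X_t^2)<\infty$ for some $\theta'>0$.*

*Proof.* If $D=0$, then $Z=CX$ and the first claim is clear. If $D\neq0$, we substitute $y=(Z-CX)/D$ in (3). Itô's formula and Young's inequality give
$$d(X_t^2)\ge\big(\tfrac12Z_t^2-KX_t^2\big)\,dt+2X_tZ_t\,dW_t.\tag{27}$$

Let $R=x^{2/\beta}$ and $M=-2\int_0^\cdot XZ\,dW$. Outside an event of probability $Ke^{-x}$, we have both $\sup_{t\le T_1}|X_t|\le R$ and
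$$M_{T_1}\le8R^2x+\frac{\langle M\rangle_{T_1}}{16R^2}\le8R^2x+\frac14\int_0^{T_1}Z_t^2\,dt.$$
Then (27) gives $\int_0^{T_1}Z_t^2\,dt\le KR^2(1+x)$, which proves (25).

By (27), $e^{Kt}X_t^2$ is a submartingale. Hence $X_t^2\le K\,\mathbb E[\mathcal Q\mid\mathcal F_t]$ for $t\le T/2$. The second claim follows from Jensen's inequality and Doob's $L^2$ inequality for $\mathbb E[e^{\theta\mathcal Q/2}\mid\mathcal F_t]$. ∎

### B. Proofs of Theorems 1 and 2

*Proof of Theorem 2.* Let $\beta\rho\le1$. By (17), $\theta\sup_t|X_t|^\beta\le K\bar J/N$, which is at most $\bar J$ for large $N$. Proposition 6(a) gives the required moment.

Now let $\beta\alpha>1$, and suppose that the moment is finite. By Lemma 9, Proposition 8 applies with $p=1$ and some $\alpha'>1/\beta$. The moment is then at least $\exp(\theta x^{\alpha'\beta}-2x)$ for arbitrarily large $x$, a contradiction.

Finally, if $\beta\ge1$ and $\beta\alpha\le1$, then $\alpha\le1$ and $\rho=\alpha$. This gives the equivalence. ∎

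*Proof of Theorem 1.* Sufficiency in (i) follows from Theorem 2 with $\beta=2$. In (ii) we have $X=Z/C$, so (18) gives $\theta\mathcal Q\le\bar J$ for large $N$.

For the other statements, suppose that $\mathcal R_\theta(U)<\infty$ and $\mathbb E\|U\|^{2p}<\infty$.

If $D\ne0$, Lemma 9 and Proposition 8 show that $\theta'x^{2\alpha'}-2px$ is bounded above along a sequence $x\to\infty$, for every $\alpha'<\sqrt p\,\alpha$. Hence $\sqrt p\,\alpha\le1/2$.

If $D=0$, then (25) follows directly from $\mathbb Ee^{\theta\mathcal Q}<\infty$. Proposition 8 gives
$$\mathbb Ee^{\theta\mathcal Q}\ge\exp\big(\tfrac12\theta Qx^{2\alpha'-1}-2px\big)$$
for arbitrarily large $x$. Hence $\sqrt p\,\alpha\le1$.

Taking $p=1$ proves necessity in (i) and (ii). Letting $p\to\infty$ proves (iii). ∎

## VI. Prevention of Blow-Up

We now prove Theorem 3. Overcooling is harmless in this problem, so the output of the actuator need not remain moderate. The relevant delay is therefore $1/(2L)$, read from (6), in place of $\mu/L$.

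Let $S_t\triangleq\ell(X_t)$ and $g\triangleq(f/\sigma)\circ\ell^{-1}$. Since $\sigma$ is Lipschitz, $\ell(\infty)=\infty$. While $X_t>x_*$,
$$dS_t=\Big(g(S_t)-\frac{\sigma'(X_t)}2+\frac{By(t)}{\sigma(X_t)}\Big)dt+dW_t.\tag{28}$$
Condition (5) reads $\int_0^\infty g(z)e^{-z}\,dz<\infty$.

### A. Sufficiency of the integral condition

**Proposition 10.** *Assume (5). Let $J$ be the process of Proposition 6 with $\nu=1$ and $N$ large. Then*
$$U(t)\triangleq-\operatorname{sign}(B)\,e^{\Theta(J(t))/2}$$
*is admissible, and almost surely $X_t<\ell^{-1}\big(4+\log(J(t)/N)\big)$ on $[0,T]$.*

*Proof.* Admissibility follows from Proposition 6(a). Put $\vartheta\triangleq-B\,\Gamma*U\ge0$. By (5) and the monotonicity in Assumption 2, there is a nondecreasing $\bar g\ge0$ with $\int_0^\infty\bar g(z)e^{-z}dz<\infty$ such that
$$dS_t\le\Big(\bar g(S_t)-\frac{\vartheta(t)}{\sigma(X_t)}\Big)dt+dW_t\qquad\text{while }X_t\ge X_0.\tag{29}$$

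Suppose that the bound fails, and let $t$ be the first time it does. Let $t_0$ be the last time before $t$ at which $X$ equals $X_0$. Since $J$ is nondecreasing and right-continuous, the set
$$\mathcal S\triangleq\{s\in[t_0,t]:2J(s)(t-s)\ge1\}$$
is closed. Put $s=\max\mathcal S$, or $s=t_0$ if $\mathcal S$ is empty. In both cases,
$$N\le J(r)<\frac1{2(t-r)},\qquad s<r<t.\tag{30}$$
In particular $t-s\le1/(2N)$. We estimate the three terms of (29) on $[s,t]$.

*Noise.* By (30) and $J(r)\le J(t)$, we have $\int_s^tJ\le\frac12+\frac12\log(J(t)/N)$. So (15) gives
$$W_t-W_s\le\frac52+\log\frac{J(t)}N.$$

*Drift.* The bound holds before $t$, so (30) gives, for large $N$,
$$\int_s^t\bar g(S_r)\,dr\le\int_0^{1/(2N)}\bar g\big(4-\log(2Nx)\big)\,dx=\frac{e^4}{2N}\int_4^\infty\bar g(z)e^{-z}\,dz\le1.$$

*Cooling.* We claim that $\int_s^t\vartheta(r)/\sigma(X_r)\,dr\ge S_s$. If $\mathcal S$ is empty, then $S_s=0$ and the claim is clear.

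Otherwise, put $L=J(s)$ and consider $r\in[t-2L^{-2},t-L^{-2}]$. Then $r-s\ge1/(2L)-2L^{-2}$, and (6) gives
$$\vartheta(r)\ge|B|\,e^{\Theta(L)/2}\int_{1/(2L)-3L^{-2}}^{1/(2L)-2L^{-2}}\Gamma\ \ge\ K^{-1}L^{-2}\exp\big(\tfrac12L^{29/30}\big).$$
By (30), $J(r)\le L^2$. Since $\sigma'$ is bounded, $\sigma(X_r)\le\sigma(X_0)e^{KS_r}\le KL^K$. For large $N$, the integral of $\vartheta/\sigma(X)$ over this interval therefore exceeds $4+\log L\ge S_s$. This proves the claim.

Adding the three estimates gives $S_t\le\frac72+\log(J(t)/N)$, which contradicts the definition of $t$. ∎

### B. Necessity of the integral condition

**Proposition 11.** *If (5) fails, then for every $U\in\mathcal U$ the solution blows up before $T$ with positive probability.*

*Proof.* Since the integral diverges, $g(z)e^{-z/2}$ is positive and nondecreasing on some half-line $[z_1,\infty)$. Let $\underline g=g$ there, and let $\underline g(z)=g(z_1)e^{(z-z_1)/2}$ for $z<z_1$. Then $\underline g$ is locally Lipschitz and increasing, $g\ge\underline g-K$ on $[\ell(x_*),\infty)$, and
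$$\int_z^\infty\frac{dz'}{\underline g(z')}\le\frac2{\underline g(z)}.\tag{31}$$

Take $t_*<T$ small, and write $x=t_*-t$. Define $h$ on $[0,t_*)$ by $h(0)=0$ and $\dot h=x^{-1}-x^{-3/4}$. A superscript $h$ denotes evaluation at $W+h$. The laws of $W$ and $W+h$ are equivalent on $[0,t]$ for each $t<t_*$. It therefore suffices to show that $X^h$ blows up strictly before $t_*$ with positive probability.

*Step 1: the actuator cannot respond.* Put
$$I(t)\triangleq\frac12\int_0^t\dot h^2,\qquad\mathcal L_t\triangleq\exp\Big(I(t)+\int_0^t\dot h\,dW\Big).$$
The Cameron–Martin formula gives
$$\mathbb E\int_0^{t_*}\frac{U^h(t)^2}{\mathcal L_t}\,dt\le\mathbb E\|U\|^2.\tag{32}$$

Since $\dot h^2\le x^{-2}-x^{-7/4}$, we have $I(t)\le\frac1{2x}-\frac23x^{-3/4}$ when $t_*$ is small. The stochastic integral is a Brownian motion evaluated at time $2I(t)\le1/x$. By the law of the iterated logarithm, with probability tending to one as $t_*\to0$, it is at most $\frac13x^{-3/4}$ for all $t<t_*$.

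On this event, (6) gives, for $t<t'<t_*$,
$$\Gamma(t'-t)^2\le Kx^{-1}e^{-1/(2x)}\le K/\mathcal L_t.$$
By the Cauchy–Schwarz inequality and (32), $\sup_{[0,t_*)}|\Gamma*U^h|\to0$ in probability as $t_*\to0$. So $|y^h|\le K$ on $[0,t_*)$ with probability tending to one, where $K$ does not depend on $t_*$.

*Step 2: comparison with an ODE.* We have $h\ge0$ and $h(t)\ge\log(t_*/x)-4t_*^{1/4}$. Fix $t_*$ small enough. By Step 1 and (28), there is an event of positive probability on which $X^h$ stays above $x_*$ and
$$S^h_t\ge-1+\log\frac{t_*}x+\int_0^t\underline g(S^h_r)\,dr,$$
for all $t<t_*$ before blow-up.

Suppose that, for some path in this event, there is no blow-up before $t_*$. By comparison, the solution of
$$\zeta'=\frac1x+\underline g(\zeta),\qquad\zeta(0)=-1,$$
exists on $[0,t_*)$, and it tends to $+\infty$ at $t_*$. Since $\zeta'\ge\underline g(\zeta)$, (31) gives $x\le2/\underline g(\zeta)$. Hence $x\zeta'\le3$, and
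$$\Big(\frac{e^{-\zeta}}x\Big)'=-\frac{e^{-\zeta}\,\underline g(\zeta)}x\le-\frac13e^{-\zeta}\,\underline g(\zeta)\,\zeta'.$$
Integrating gives $\int_{-1}^\infty\underline g(z)e^{-z}dz\le3e/t_*$. This contradicts the failure of (5). ∎

Propositions 10 and 11 prove Theorem 3.

## VII. Examples

*Physical units.* For a rod of length $l$ and diffusivity $\kappa_0$, rescaling space and time reduces the problem to (2). All the results hold with $C$ and $\sigma$ multiplied by $l/\sqrt{\kappa_0}$.

*The example of [1].* The simulated system has $C=1$, $D=0.5$ and $X_0=u_0=1$, so Assumption 1 holds. By Theorem 1, its risk-sensitive cost is infinite for every $\theta>0$ and every admissible control. With unit diffusivity, a finite cost becomes possible exactly when the rod is shortened to $l\le\sqrt\pi/4\approx0.443$. For $l=1$, Theorem 2 shows that the moment of order $\beta$ can be made finite for $\beta\le\pi/4\approx0.785$, and cannot for $\beta>\sqrt\pi/2\approx0.886$.

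*Thermal runaway.* Let $\sigma>0$ be constant and $f(x)=e^{\kappa x}$ with $\kappa>0$. Blow-up can be prevented almost surely with finite mean energy if and only if $\kappa\sigma<1$. The test also resolves the critical case: if $f(x)=e^{x/\sigma}x^{-p}$ for large $x$, the condition is $p>1$.

*Power-law drift with multiplicative noise.* Let $\sigma(x)=Cx$ with $C>0$, let $X_0>0$, and let $f(x)=|x|^p$ with $p>1$. Blow-up can be prevented if and only if $p<1+1/C$.

## VIII. Conclusion and Perspectives

We have determined when a heat equation, driven with finite mean energy, can give a scalar linear SDE a finite risk-sensitive running cost, and when it can prevent a scalar nonlinear SDE from blowing up. In both problems, the limit is set by noise paths that accelerate just fast enough to stay ahead of the actuator. The controllers that attain the limit observe $W$ and use very large inputs on rare events. They establish what is feasible, and we make no claim about their practicality.

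Two scalar cases are only partly settled. When $D=0$ and $G>0$, our results give a finite cost for $|C|\le\sqrt\pi/4$ and exclude it for $|C|>\sqrt\pi/2$, but they do not locate the threshold. When $\alpha>1$, Theorem 2 leaves open the range $\alpha^{-2}<\beta\le\alpha^{-1}$. The extension to vector-valued SDEs with a single actuator also remains open.
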